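\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Generic benchmarks and non-randomized optimal strategies for markets with frictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an investor with cumulative prospect theory preferences in a continuous-time market with
strictly convex frictions of power growth and an arbitrary filtration. For a dense $G_\delta$ set of
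benchmarks in $L^p$, we show that there is a unique optimal strategy adapted to the market filtration.
We assume strictly increasing utilities of finite asymptotic elasticity, unbounded on losses, strictly
increasing H\"older continuous distortions, and two integrability conditions on the market. If the
filtration is atomless at all positive times, the same strategy is the only optimizer among randomized
strategies. An example shows that exceptional benchmarks do occur.
\end{abstract}

Keywords: Non-concave utility, probability distortion, illiquidity, randomized strategies, generic
well-posedness.

\section{Introduction}

Existence of an optimal portfolio is well understood for risk-averse investors, also when fast trading
is penalized by a superlinear cost, see \cite{gr}. Cumulative prospect theory (CPT), \cite{tk},
describes investors who compare their wealth with a benchmark, have a non-concave utility and distort
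probabilities. For them a convex combination of good strategies need not be good, and the classical
existence proofs break down.

Chau and R\'asonyi \cite{cr} attacked this problem through convergence in law. Their main theorem
concerns filtrations generated by a process with independent increments, and strategies that may
depend on an external uniform random variable. They ask when this randomization can be dispensed with,
and when an optimizer can be adapted to the filtration of the price, see Remarks 4.8 and 4.9 of
\cite{cr}. (We use the numbering of the arXiv version.)

The aim of this paper is to answer both questions for generic benchmarks. Theorem \ref{main} shows that,
in an arbitrary filtration, all benchmarks in a dense $G_\delta$ subset of $L^p$ admit a unique optimal
non-randomized strategy, to which every maximizing sequence converges. If the filtration is atomless at
positive times, as in Brownian models, this strategy is strictly better than every other strategy,
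randomized or not. We need strict monotonicity and some regularity of the preferences, and two
integrability conditions on the market, see Assumptions \ref{pref} and \ref{mom}. These cover the
specification of \cite{tk} in the Black--Scholes model with power price impact.

The theorem does not identify the good benchmarks, and it cannot be extended to all of them: in
Example \ref{ex} no non-randomized optimizer exists for the benchmark $0$. For arbitrary benchmarks we
obtain existence only in a weak formulation, though without the independent increments, moment and
power growth hypotheses of \cite{cr}.

Most work on CPT investors deals with frictionless markets, see \cite{jz} for complete models and
\cite{car} for discrete time, where randomization was found to be beneficial. With frictions,
\cite{ppr} treats non-concave utilities in discrete time without distortions. The method of \cite{cr}
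was carried over to transaction costs in \cite{conic} and to singular control in \cite{sid}. Both papers
keep the independent increments and the randomization. We know of no earlier existence theorem for
non-randomized strategies with general CPT preferences in a continuous-time illiquid market.

The idea of deriving generic existence from differentiability properties of a value function is due to
Ekeland and Lebourg \cite{el}; see \cite{bt} for earlier results on non-convex problems with a parameter.
Here the objective need not be differentiable, or even Lipschitz, in the parameter. Our observation is
that the outcome lost by taking a convex combination of strategies can be restored by changing the
benchmark. A Fr\'echet subgradient of minus the value function therefore turns the non-concave problem
into one with a linear criterion, to which strict convexity of the friction applies.

Section \ref{tools} recalls two known tools and Section \ref{model} describes the market. The main
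theorem is proved in Section \ref{opt}. Section \ref{gen} deals with arbitrary benchmarks and contains
the example. The supporting lemmas are in Section \ref{aux}.

\section{A mean value inequality and a compactness theorem}\label{tools}

Let $(\Omega,\cF,P)$ be a probability space and $1<p<\infty$. We write $\|\cdot\|$ for the norm of
$L^p=L^p(\Omega,\cF,P)$. An element $g\in L^{p/(p-1)}$ is a \emph{Fr\'echet subgradient} of
$F:L^p\to\R$ at $W$ if
\[
F(W+k)\geq F(W)+E[gk]-o(\|k\|),\qquad \|k\|\to0 .
\]
The following is a special case of the mean value inequality of Clarke and Ledyaev \cite{cl}, extended
to smooth Banach spaces in \cite{zhu}. We include the usual penalization proof.

\begin{theorem}\label{mvi}
Let $F:L^p\to\R$ be uniformly continuous on bounded sets. Let $s>0$ and let
$\cK\subset\{k:\|k\|\leq s\}$ be nonempty, closed and convex. If $\inf_{k\in\cK}F(W+k)>F(W)$, then there
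are $\bar W$ with $\|\bar W-W\|<2s$ and a Fr\'echet subgradient $g$ of $F$ at $\bar W$ such that
$E[gk]>0$ for all $k\in\cK$.
\end{theorem}
\begin{proof}
We may take $W=0$, $F(0)=0$ and $F\geq3r>0$ on $\cK$. On the closed, bounded, convex set
$\Sigma:=\{(Y,tk,t):\|Y\|\leq2s,\ k\in\cK,\ t\in[0,1]\}$ consider
\[
\Phi(Y,Z,t):=F(Y)+A\|Y-Z\|^2-rt .
\]
Fix $A$ so large that $\Phi(Y,Z,t)\leq r/2$ implies $\|Y-Z\|<s$ and $|F(Y)-F(Z)|<r$.

By Stegall's principle \cite{stegall}, a bounded continuous function on a closed, bounded, convex subset
of a reflexive space attains its minimum after adding a suitable linear functional of arbitrarily small
norm. Let $(Y,Z,t)$ minimize $\Phi+\ell$ on $\Sigma$, with $\ell$ linear and small. Comparison with the
origin gives $\Phi(Y,Z,t)\leq r/2$. Hence $\|Y\|<2s$. Also $t<1$, since $t=1$ would give
$\Phi(Y,Z,t)\geq F(Z)-2r\geq r$.

Let $j$ be the Fr\'echet derivative of $A\|\cdot\|^2$ at $Y-Z$. Varying $Y$ shows that
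$g:=-j-\ell(\cdot,0,0)$ is a Fr\'echet subgradient of $F$ at $\bar W:=Y$. For $k\in\cK$ and small
$\theta>0$ we have $(Y,Z+\theta k,t+\theta)\in\Sigma$, so $-E[jk]-r+\ell(0,k,1)\geq0$. Thus
$E[gk]\geq r-\ell(k,k,1)>0$.
\end{proof}

The second tool is Prohorov's theorem for stable convergence, together with its portmanteau theorem,
see \cite{jm} and Chapter 2 of \cite{hl}.

\begin{theorem}\label{stable}
Let $\mathbb{M}$ be a Polish space. Let $\mu_n$ be probabilities on $\cF\otimes\mathcal{B}(\mathbb{M})$
with first marginal $P$ and with tight second marginals. Then there is a probability $\mu$ with first
marginal $P$ such that, along a subsequence,
\[
\liminf_n\int h\,d\mu_n\geq\int h\,d\mu
\]
for every measurable $h\geq0$ that is lower semicontinuous in its second variable.\hfill$\Box$
\end{theorem}

\section{The illiquid market}\label{model}

We work in a version of the model of \cite{gr}. Let $(\cF_t)_{t\in[0,1]}$ be any complete,
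right-continuous filtration with $\cF_1=\cF$. There is a riskless asset of price $1$, and there are $d$
risky assets whose price $S$ is an adapted c\`adl\`ag process. Trading at speed $\phi\in\R^d$ costs an
additional $G_t(\phi)$ per unit of time. The next assumption holds throughout the paper.

\begin{assumption}\label{fric}
The function $G_t(\cdot)$ is strictly convex, and $G_\cdot(\phi)$ is progressively measurable for each
$\phi$. There are constants $\alpha>1$, $c_0\geq1$ and an adapted c\`adl\`ag process $H$ with
$\inf_tH_t>0$ pathwise, such that
\[
H_t|\phi|^\alpha\leq G_t(\phi)\leq c_0H_t(1+|\phi|^\alpha).
\]
\end{assumption}

The friction in \cite{cr} is $G_t(\phi)=H_t|\phi|^\alpha$, with $H_t$ a continuous function of $S_t$.

Fix initial positions $z^0\in\R$ in cash and $z^1\in\R^d$ in the risky assets. We describe trading by
the path of the risky position, an element of $\cC:=C([0,1];\R^d)$ with the uniform norm. If $f\in\cC$ is
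absolutely continuous, $f_0=z^1$, $f_1=0$ and $\dot f\in L^\alpha[0,1]$, put
\[
I(f):=\int_0^1H_t|\dot f_t|^\alpha\,dt,\qquad
X(f):=z^0-\int_0^1\big(S_t\cdot\dot f_t+G_t(\dot f_t)\big)\,dt .
\]
For all other $f$ put $I(f):=\infty$ and $X(f):=-\infty$. Thus $X(f)$ is the terminal cash position. It
is jointly measurable in $(\omega,f)$. Define the finite random variables
\[
R:=1+\int_0^1\big(H_t+H_t^{-1/(\alpha-1)}|S_t|^{\alpha/(\alpha-1)}\big)\,dt,\qquad
B:=z^0+\int_0^1G^*_t(-S_t)\,dt,
\]
where $G_t^*$ is the convex conjugate of $G_t$. The letter $C$ denotes constants that may change from
line to line. Young's inequality gives
\begin{equation}\label{young}
X(f)\leq B\leq CR,\qquad -C(R+I(f))\leq X(f)\leq CR-\tfrac12I(f).
\end{equation}

For fixed $\omega$ the map $X$ is concave, and it is strictly concave where it is finite. It is also
upper semicontinuous on $\cC$. Indeed, let $f^n\to f$ with $X(f^n)$ bounded below. By \eqref{young},
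$\dot f^n$ is bounded in $L^\alpha[0,1]$, so $f$ is absolutely continuous and $\dot f^n\to\dot f$
weakly. The price term converges, and the convex friction term is weakly lower semicontinuous.

\begin{definition}\label{strat}
A \emph{strategy} is a continuous $(\cF_t)$-adapted process $x$ with $X(x)>-\infty$ a.s. The set of
strategies is denoted by $\cA$.

An \emph{extension} is a probability space with a complete filtration $(\cG_t)$ and a measure-preserving
map into $(\Omega,\cF,P)$. Identifying objects on $\Omega$ with their pull-backs, we require
$\cF_t\subset\cG_t$ and
\begin{equation}\label{imm}
E[\xi|\cG_t]=E[\xi|\cF_t]\quad\mbox{for all $t$ and all bounded $\cF$-measurable $\xi$.}
\end{equation}
A \emph{generalized strategy} is a continuous $(\cG_t)$-adapted process $x$ on some extension, with
$X(x)>-\infty$ a.s.
\end{definition}

Condition \eqref{imm} is the standard immersion property: the additional randomness reveals nothing
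about the future of the market. It implies that $E[\eta|\cF]=E[\eta|\cF_t]$ for bounded
$\cG_t$-measurable $\eta$. The randomized strategies of \cite{cr} correspond to the extension
$\cG_t=\cF_t\vee\sigma(U)$, with $U$ uniform and independent of $\cF$; the trading rate used there is our
$\dot x$. For continuous processes on a common extension we put
\[
\rho(x,y):=E\big[1\wedge\sup_t|x_t-y_t|\big].
\]

\section{Optimal investment without randomization}\label{opt}

Throughout, $u_\pm:\R_+\to\R_+$ and $w_\pm:[0,1]\to[0,1]$ are continuous and nondecreasing, with
$u_\pm(0)=w_\pm(0)=0$, $w_\pm(1)=1$, $u_-(\infty)=\infty$ and $w_->0$ on $(0,1]$. For a random variable
$Z\geq0$ on any probability space let
\[
V_\pm(Z):=\int_0^\infty w_\pm\big(P(u_\pm(Z)>y)\big)\,dy=\int_0^\infty w_\pm\big(P(Z>r)\big)\,du_\pm(r).
\]
Replacing $>$ by $\geq$ changes neither integral. If $V_+(Y^+)<\infty$, the CPT value of $Y$ is
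\[
V(Y):=V_+(Y^+)-V_-(Y^-)\in[-\infty,\infty).
\]
A \emph{benchmark} is an $\cF$-measurable real random variable $W$ with $V_+((B-W)^+)<\infty$. The
investor's problem is
\[
v(W):=\sup_{x\in\cA}V(X(x)-W).
\]

\begin{assumption}\label{pref}
The functions $u_\pm,w_\pm$ are strictly increasing, and $w_\pm$ are H\"older continuous of order
$\gamma\in(0,1]$. There are $a,r_0>0$ such that
\[
u_\pm(\lambda r)\leq\lambda^au_\pm(r),\qquad\lambda\geq1,\ r\geq r_0 .
\]
We fix a finite $p>\max\{1,a/\gamma\}$.
\end{assumption}

\begin{assumption}\label{mom}
We have $R\in L^p$ and, for some constant $M\geq1$,
\[
\Gamma:=\int_0^1\frac{H_t}{(1-t)^\alpha}\,1_{\{H_t>M\inf_{s\in[t,1]}H_s\}}\,dt\in L^p .
\]
\end{assumption}

\begin{remark}
The preferences estimated in \cite{tk} satisfy Assumption \ref{pref} with $a=0.88$, $\gamma=0.61$ and
$p=2$. The condition on $\Gamma$ says that a large fall of the friction just before the horizon is
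unlikely. It holds with $\Gamma=0$ if $H$ lies between two positive constants. It also holds if $H$ is
a multiple of a geometric Brownian motion $S$. In that case take $M=2$, note that the event in the
indicator has probability at most $Ce^{-1/(C(1-t))}$, and use Minkowski's inequality.
\end{remark}

For comparison, Theorem 4.5 of \cite{cr} asserts the existence of an optimizer among strategies adapted
to $\cF_t\vee\sigma(U)$. It assumes that $(\cF_t)$ is generated by a process with independent increments,
integrability conditions on $S$, $H$, $W$, and the lower bounds $u_-(r)\geq c_1r^{\delta_1}-c_2$,
$w_-(q)\geq c_3q^{\delta_2}$ with $\delta_1>\delta_2$; see also Remark \ref{gap}. Our main result
dispenses with $U$, the independent increments and these lower bounds, and it adds uniqueness and
stability. In exchange it needs the two assumptions above and omits a meagre set of benchmarks.

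\begin{theorem}\label{main}
Let Assumptions \ref{fric}, \ref{pref} and \ref{mom} hold. There is a dense $G_\delta$ set
$\mathcal{W}\subset L^p$ such that every $W\in\mathcal{W}$ has the following properties.
\begin{enumerate}
\item[(i)] There is a unique $x^\dagger\in\cA$ with $V(X(x^\dagger)-W)=v(W)$. If $W_n\to W$ in $L^p$ and
$x^n\in\cA$ satisfy $v(W_n)-V(X(x^n)-W_n)\to0$, then $\rho(x^n,x^\dagger)\to0$.
\item[(ii)] Suppose in addition that
\begin{equation}\label{star}
\begin{array}{l}
\mbox{either $\cF_t$ is atomless for every $t>0$,}\\
\mbox{or $w_+$ is convex and $w_-$ is concave.}
\end{array}
\end{equation}
Then every generalized strategy $x$ satisfies $V(X(x)-W)\leq v(W)$, with equality only if
$x=x^\dagger$ a.s. In particular, $x^\dagger$ is the unique optimizer among the strategies adapted to
$\cF_t\vee\sigma(U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first outline the argument. We measure ill-posedness by the limiting diameter $D(W)$ of the set of
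almost optimal strategies, and show that $D$ is upper semicontinuous. Theorem \ref{mvi} provides a dense
set of benchmarks at which $-v$ has a subgradient $g\geq0$ that rarely vanishes. At such a benchmark, all
limits of maximizing sequences maximize $E[gX(\cdot)]$, which forces $D$ to be small. Baire's theorem
then applies.

For $W\in L^p$ and $\varepsilon>0$ put
\[
\cA_\varepsilon(W):=\{x\in\cA:V(X(x)-W)\geq v(W)-\varepsilon\},\qquad
D(W):=\lim_{\varepsilon\downarrow0}\ \sup_{x,y\in\cA_\varepsilon(W)}\rho(x,y).
\]

\emph{Step 1: continuity.} The strategy $x_t=(1-t)z^1$ has $X(x)\geq-CR$. By \eqref{young} and Lemma
\ref{V}(a), $v$ is therefore finite and bounded on every bounded subset of $L^p$. Fix such a subset.
There is $L$ such that, for $W$ in it and $x\in\cA_1(W)$, the outcome $X(x)-W$ belongs to
\[
\cY_L:=\{Y:\ \|Y^+\|\leq L,\ V_-(Y^-)\leq L\}.
\]
With the modulus $\Delta_L$ of Lemma \ref{V}(b) we obtain, for $W,W'$ in the subset and
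$\varepsilon\leq1$,
\begin{equation}\label{incl}
|v(W)-v(W')|\leq\Delta_L(\|W-W'\|),\qquad
\cA_\varepsilon(W')\subset\cA_{\varepsilon+2\Delta_L(\|W-W'\|)}(W).
\end{equation}
Thus $v$ is uniformly continuous on bounded sets, and $\{D<c\}$ is open for each $c\in(0,1)$. Steps
2--4 show that this set is dense.

\emph{Step 2: a subgradient that rarely vanishes.} Fix $W\in L^p$ and $s>0$, and let
\[
\cK:=\{k\in L^p:\ 0\leq k\leq s,\ Ek\geq cs\}.
\]
Apply Lemma \ref{V}(c) to $Y=X(x)-W-k$, where $k\in\cK$ and $x\in\cA_1(W+k)$. It gives $r>0$, independent
of $k$ and $x$, with $v(W)\geq V(Y+k)\geq V(Y)+r$. Hence $v(W)\geq v(W+k)+r$ on $\cK$. Theorem \ref{mvi}
for $F=-v$ yields $\bar W$ with $\|\bar W-W\|<2s$ and $g\in L^{p/(p-1)}$ such that $E[gk]>0$ on $\cK$ and
\begin{equation}\label{sub}
E[gk]\leq v(\bar W)-v(\bar W+k)+o(\|k\|),\qquad\|k\|\to0 .
\end{equation}
Since $v$ is nonincreasing, the choice $k=-\theta1_{\{g<0\}}$ with $\theta\downarrow0$ shows that
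$g\geq0$. Moreover $s1_{\{g=0\}}$ cannot belong to $\cK$, so
\begin{equation}\label{zero}
P(g=0)<c .
\end{equation}

\emph{Step 3: a linear criterion.} Choose $x^n,y^n\in\cA_{1/n}(\bar W)$ with
$\rho(x^n,y^n)\to D(\bar W)$. Lemma \ref{comp} gives a subsequence and limiting generalized strategies
$x,y$ on a common extension. The integrand defining $\rho$ is bounded and continuous, so
$\rho(x,y)=D(\bar W)$.

Let $\chi\in\cA$ have uniformly bounded speed, so that $|X(\chi)|\leq CR$. For $N\geq1$ and
$\theta\in(0,1)$ set
\[
k_n:=\theta\min\{X(\chi)-X(x^n),N\}.
\]
Then $-C\theta R\leq k_n\leq\theta N$. Hence $\|k_n\|\leq C\theta$, with $C$ independent of $n$ and
$\theta$. By concavity of $X$,
\[
X\big((1-\theta)x^n+\theta\chi\big)-(\bar W+k_n)\geq X(x^n)-\bar W .
\]
As $V$ is monotone, $v(\bar W+k_n)\geq v(\bar W)-1/n$. Insert $k_n$ in \eqref{sub}, divide by $\theta$,
and let first $n\to\infty$ and then $\theta\to0$. This gives
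\[
\limsup_nE\big[g\min\{X(\chi)-X(x^n),N\}\big]\leq0 .
\]
The function $f\mapsto g\min\{X(\chi)-X(f),N\}$ is lower semicontinuous and bounded below by
$-CgR\in L^1$. By Lemma \ref{comp}, $E[g\min\{X(\chi)-X(x),N\}]\leq0$. Let $N\to\infty$, and argue in
the same way for $y$. We find
\begin{equation}\label{lin}
\min\{E[gX(x)],\,E[gX(y)]\}\geq E[gX(\chi)].
\end{equation}
In particular, $gX(x)$ and $gX(y)$ are integrable.

\emph{Step 4: strict concavity.} The generalized strategy $m:=(x+y)/2$ satisfies
\[
X(m)\geq\tfrac12\big(X(x)+X(y)\big),\qquad\mbox{with strict inequality on }\{x\neq y\}.
\]
So $E[gX(m)]$ is finite. By Lemmas \ref{approx} and \ref{mix}(a), it is at most the supremum of
$E[gX(\chi)]$ over $\chi\in\cA$ with uniformly bounded speed. Together with \eqref{lin} this gives
\[
E\Big[g\Big(X(m)-\tfrac12\big(X(x)+X(y)\big)\Big)\Big]\leq0 .
\]
Therefore $x=y$ a.s. on $\{g>0\}$, and $D(\bar W)=\rho(x,y)<c$ by \eqref{zero}. Since $W$ and $s$ were
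arbitrary, $\{D<c\}$ is dense. By Baire's theorem, $\mathcal{W}:=\{D=0\}$ is a dense $G_\delta$ set.

\emph{Step 5: proof of (i).} Let $D(W)=0$. A maximizing sequence $x^n\in\cA$ is Cauchy for $\rho$, so it
converges to a continuous $(\cF_t)$-adapted process $x^\dagger$. Lemma \ref{comp} provides a generalized
strategy $x$ with $V(X(x)-W)\geq v(W)$ and $\rho(x,x^\dagger)\leq\liminf_n\rho(x^n,x^\dagger)=0$. Hence
$x^\dagger$ belongs to $\cA$ and is optimal. Uniqueness and the convergence statement follow from
$D(W)=0$ and \eqref{incl}.

\emph{Step 6: proof of (ii).} The inequality is Lemma \ref{transfer} with $\delta=0$. Given
$\varepsilon>0$, choose $\delta>0$ such that $\rho(\cdot,x^\dagger)\leq\varepsilon$ on $\cA_\delta(W)$.
Since $\rho\leq1$,
\[
V(X(x)-W)+\delta\rho(x,x^\dagger)\leq v(W)+\delta\varepsilon,\qquad x\in\cA .
\]
By Lemma \ref{transfer} this extends to all generalized strategies. An optimal one thus satisfies
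$\rho(x,x^\dagger)\leq\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\begin{remark}
Nothing was assumed about the origin of $(\cF_t)$. If $G$ and $H$ are adapted to the usual augmentation
of the filtration of $S$, we may use that filtration. Theorem \ref{main} then gives optimal strategies
depending only on past prices, for a generic benchmark among the $L^p$ functionals of $S$.
\end{remark}

\section{Arbitrary benchmarks}\label{gen}

Let $\bar v(W)$ be the supremum of $V(X(x)-W)$ over all generalized strategies. Part (i) below is a
counterpart of Theorem 5.2 of \cite{cr}, with non-anticipativity expressed by \eqref{imm}. It uses
neither Assumption \ref{pref} nor Assumption \ref{mom}.

\begin{theorem}\label{weak}
Let Assumption \ref{fric} hold.
\begin{enumerate}
\item[(i)] If $V_+((B-W)^+)<\infty$ and $\bar v(W)>-\infty$, then some generalized strategy attains
$\bar v(W)$.
\item[(ii)] Under Assumptions \ref{pref}, \ref{mom} and condition \eqref{star}, $\bar v(W)=v(W)$ for
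every $W\in L^p$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) apply Lemma \ref{comp} to a maximizing sequence. Part (ii) is Lemma \ref{transfer} with
$\delta=0$.
\end{proof}

\begin{remark}\label{gap}
We do not claim that the optimizer in (i) can be adapted to $\cF_t\vee\sigma(U)$. The corresponding step
in the proof of Theorem 4.5 of \cite{cr} uses Lemma 6.1 of that paper. This lemma requires the past of the
strategy, the past of the driving process and $U$ to be \emph{jointly} independent of the future
increments. The proof checks this for the strategy separately, and we have not been able to complete the
step. Non-anticipativity alone is not enough, as Tsirelson's equation \cite{tsi} shows. None of our
arguments relies on that step. Theorem \ref{main}(ii) establishes its conclusion, under our hypotheses,
for $W\in\mathcal{W}$.
\end{remark}

The next example shows that neither the exceptional set nor condition \eqref{star} can be removed from
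Theorem \ref{main}.

\begin{example}\label{ex}
Let $\beta$ be a Brownian motion and $\epsilon$ an independent fair sign. Take $d=1$, $z^0=z^1=0$,
$G_t(\phi)=\phi^2$ and $S_t=2+\epsilon1_{[1/2,1]}(t)$, with the filtration generated by $(\beta,S)$. Let
\[
u_\pm(r)=r,\qquad w_\pm(q)=\frac{q^{\kappa_\pm}}{q^{\kappa_\pm}+(1-q)^{\kappa_\pm}},\qquad
\kappa_+=\tfrac12,\quad\kappa_-=\tfrac34 .
\]
All our assumptions hold with $p=3$, including \eqref{star}. For $W=0$, so do the hypotheses of
\cite{cr} on the market and the preferences. We claim that $v(0)$ is not attained in $\cA$.

For $x\in\cA$ the variable $\xi:=x_{1/2}=\lim_{t\uparrow1/2}x_t$ is independent of $\epsilon$, and
\begin{equation}\label{exx}
X(x)=\epsilon\xi-\int_0^1\dot x_t^2\,dt\leq\epsilon\xi-4\xi^2 .
\end{equation}
Equality holds exactly when $x$ is affine on $[0,1/2]$ and on $[1/2,1]$. A generalized strategy can draw
$\xi$ with any prescribed law at time $0$ and achieve equality. Hence, by Theorem \ref{weak}(ii),
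$V(\epsilon\xi-4\xi^2)\leq v(0)$ for every $\xi$ independent of $\epsilon$. Taking $\xi=1/8$ with
probability $2q$ and $\xi=0$ otherwise, we get
\[
v(0)\geq\big(w_+(q)-3w_-(q)\big)/16>0\qquad\mbox{for small }q>0 .
\]
If $x\in\cA$ were optimal, Lemma \ref{V}(c) would force equality in \eqref{exx} a.s. Then
$\xi=x_t/(2t)$ for all $t\in(0,1/2]$, and $\xi$ is constant by Blumenthal's law. As $w_\pm(1/2)=1/2$, we
would have $V(X(x))=EX(x)=-4\xi^2\leq0$, a contradiction.

Now remove $\beta$ from the filtration, so that \eqref{star} fails. Then $\xi$ is constant for every
$x\in\cA$, and $v(0)=0<\bar v(0)$. By \eqref{incl} and Lemma \ref{V}(b), $v<\bar v$ on a neighbourhood of
$0$ in $L^p$. So the conclusion of Theorem \ref{main}(ii) fails on an open set of benchmarks.
\end{example}

\section{Supporting lemmas}\label{aux}

\begin{lemma}\label{comp}
Let $V_+((B-W)^+)<\infty$. For each $n$ let $x^n,y^n$ be generalized strategies on a common extension,
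with $V(X(x^n)-W)$ and $V(X(y^n)-W)$ bounded below. Then there are generalized strategies $x,y$ on a
common extension such that, along a subsequence,
\begin{equation}\label{port}
\liminf_nEh(x^n,y^n)\geq Eh(x,y)
\end{equation}
for every measurable $h:\Omega\times\cC^2\to\R$ that is lower semicontinuous in the paths and bounded
below by an integrable function of $\omega$. Along this subsequence,
$\limsup_nV(X(x^n)-W)\leq V(X(x)-W)$.
\end{lemma}
\begin{proof}
Put $Y_n:=X(x^n)-W$. Since $Y_n\leq B-W$, the sequence $V_-(Y_n^-)$ is bounded. The inequality
\begin{equation}\label{markov}
w_-\big(P(Y<-r)\big)\,u_-(r)\leq V_-(Y^-)
\end{equation}
shows that $Y_n^-$ is bounded in probability. By \eqref{young}, so is
$\int_0^1|\dot x^n_t|^\alpha dt\leq I(x^n)/\inf_tH_t$. The same holds for $y^n$. By the
Arzel\`a--Ascoli theorem, the laws of $(x^n,y^n)$ are tight.

Apply Theorem \ref{stable} to the laws of $(\omega,x^n,y^n)$. Let $x,y$ be the coordinate processes on
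$\Omega\times\cC^2$ under the limit measure. Subtracting the lower bound from $h$ gives \eqref{port}. Let
$\cG_t$ be generated by $\cF_t$, the paths up to time $t$ and the null sets. For bounded
$\cF$-measurable $\xi$, $A\in\cF_t$ and bounded continuous $\psi$,
\[
E\big[(\xi-E[\xi|\cF_t])\,1_A\,\psi(x^n_{\cdot\wedge t},y^n_{\cdot\wedge t})\big]=0 .
\]
This identity passes to the limit, and a monotone class argument gives \eqref{imm}.

Put $Y:=X(x)-W$. The sets $\{f:X(f)-W<r\}$ are open, so $P(Y<r)\leq\liminf_nP(Y_n<r)$ for all $r\in\R$.
In particular $X(x)>-\infty$ a.s., and likewise $X(y)>-\infty$ a.s. Fatou's lemma gives
$V_-(Y^-)\leq\liminf_nV_-(Y_n^-)$. The reverse Fatou lemma, with majorant $w_+(P(B-W\geq r))$, gives
$V_+(Y^+)\geq\limsup_nV_+(Y_n^+)$.
\end{proof}

\begin{lemma}\label{V}
Under Assumption \ref{pref} the following hold on any probability space.
\begin{enumerate}
\item[(a)] $V_\pm$ are bounded on bounded sets of nonnegative elements of $L^p$. If $Y,Z\geq0$,
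$V_\pm(Y)<\infty$ and $Z\in L^p$, then $V_\pm(CY+Z)<\infty$ for every $C>0$.
\item[(b)] $\Delta_L(s):=\sup\{|V(Y+k)-V(Y)|:Y\in\cY_L,\ \|k\|\leq s\}$ is finite and tends to $0$ as
$s\to0$.
\item[(c)] For $L,s>0$ and $c\in(0,1)$ there is $r>0$ such that $V(Y+k)\geq V(Y)+r$ whenever $Y\in\cY_L$,
$0\leq k\leq s$ and $Ek\geq cs$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $u_\pm(r)\leq C(1+r^a)$ and $a<p\gamma$. Hence
\[
\psi(s):=\sum_\pm\int_0^\infty\min\{1,(s/r)^{p\gamma}\}\,du_\pm(r)
\]
is finite, and $\psi(s)\to0$ as $s\to0$. For $\lambda>1$ let
$e(\lambda):=\max_\pm\sup_{r\leq r_0}(u_\pm(\lambda r)-u_\pm(r))$, which tends to $0$ as
$\lambda\downarrow1$. Then $u_\pm(\lambda r)\leq\lambda^au_\pm(r)+e(\lambda)$ for all $r\geq0$, so
$V_\pm(\lambda Y)\leq\lambda^aV_\pm(Y)+e(\lambda)$ for $Y\geq0$. With $\lambda':=\lambda/(\lambda-1)$,
\[
P(Y+Z>r)\leq P(\lambda Y>r)+P(\lambda'Z>r).
\]
H\"older continuity of $w_\pm$ and Markov's inequality now give
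\begin{equation}\label{key}
V_\pm(Y+Z)\leq\lambda^aV_\pm(Y)+e(\lambda)+C\psi(\lambda'\|Z\|),\qquad Y,Z\geq0 .
\end{equation}
These estimates prove (a).

For (b), use \eqref{key} with $(Y+k)^\pm\leq Y^\pm+|k|$ and with $Y^\pm\leq(Y+k)^\pm+|k|$. This yields
\[
|V_\pm((Y+k)^\pm)-V_\pm(Y^\pm)|\leq(\lambda^a-1)V_\pm(Y^\pm)+e(\lambda)+C\psi(\lambda's).
\]
The quantities $V_\pm(Y^\pm)$ are bounded on $\cY_L$. Let $s\to0$ and then $\lambda\downarrow1$.

For (c), note that $P(k\geq cs/2)\geq c/2$. By \eqref{markov} and Markov's inequality, there is $N$ with
$P(|Y|>N)\leq c/4$ for all $Y\in\cY_L$. Consider the finitely many intervals $(jcs/4,(j+1)cs/4)$,
$j\in\mathbb{Z}$, contained in $[-N,N+s]$. With probability at least $c/4$, the interval $(Y,Y+k)$
contains one of them. So one of them is contained in $(Y,Y+k)$ with probability at least $c'>0$, where
$c'$ depends only on $L,s,c$. Write it as $(r_1,r_2)$ or $(-r_2,-r_1)$ with $0\leq r_1<r_2$. With the
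corresponding sign,
\[
V(Y+k)-V(Y)\geq\big(u_\pm(r_2)-u_\pm(r_1)\big)\min_{0\leq q\leq1-c'}\big(w_\pm(q+c')-w_\pm(q)\big).
\]
The right-hand side is positive and takes only finitely many values.
\end{proof}

Call a generalized strategy \emph{elementary} if there are times $0<t_1<\dots<t_{l+1}=1$ such that its
speed is $0$ on $[0,t_1]$, and on each $(t_j,t_{j+1}]$ equals a $\cG_{t_j}$-measurable random variable
with finitely many values.

\begin{lemma}\label{approx}
Let Assumptions \ref{pref} and \ref{mom} hold. Let $J(x)$ stand either for $V(X(x)-W)$ with $W\in L^p$,
or for $E[gX(x)]$ with $0\leq g\in L^{p/(p-1)}$. If $x$ is a generalized strategy with $J(x)>-\infty$ and
$\varepsilon>0$, there is an elementary $x'$ on the same extension with
$|J(x')-J(x)|+\rho(x',x)<\varepsilon$.
\end{lemma}
\begin{proof}
Suppose that generalized strategies $x^n$ satisfy
\begin{equation}\label{dom}
\int_0^1H_t|\dot x^n_t-\dot x_t|^\alpha dt\to0\ \mbox{ a.s.},\qquad
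\sup_nI(x^n)\leq CI(x)+Z\ \mbox{ for some }Z\in L^p .
\end{equation}
Then $\rho(x^n,x)\to0$, and $X(x^n)\to X(x)$ a.s. by the growth bound on $G$. By \eqref{young},
$-CX(x)^--Z'\leq X(x^n)\leq CR$ for some $Z'\in L^p$. Dominated convergence gives $J(x^n)\to J(x)$; for the
CPT functional, Lemma \ref{V}(a) supplies the majorants in the $du_\pm$-integrals. It therefore suffices
to make four successive approximations, each satisfying \eqref{dom}.

\emph{Bounded positions.} For $n>|z^1|$ let $x^n_t$ be the projection of $x_t$ on the ball of radius $n$.
Then $|\dot x^n|\leq|\dot x|$, and on each path $x^n=x$ for large $n$.

\emph{Early liquidation.} Let $|x|\leq L$. Whenever $H_t\leq M\inf_{s\in[t,1]}H_s$, the constraint $x_1=0$
gives $H_t|x_t|^\alpha\leq M(\int_t^1H_s^{1/\alpha}|\dot x_s|\,ds)^\alpha$. By Hardy's inequality,
\[
\int_0^1H_t\frac{|x_t|^\alpha}{(1-t)^\alpha}\,dt\leq
M\Big(\frac{\alpha}{\alpha-1}\Big)^\alpha I(x)+L^\alpha\Gamma .
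\]
For $n>2$ let $\zeta_n$ equal $1$ on $[0,1-2/n]$, equal $0$ on $[1-1/n,1]$ and be affine in between. Then
$x^n:=\zeta_nx$ satisfies
\[
|\dot x^n_t-\dot x_t|\leq\Big(|\dot x_t|+\frac{2|x_t|}{1-t}\Big)1_{[1-2/n,1]}(t),
\]
and \eqref{dom} follows.

\emph{Bounded speed.} Let $|x|\leq L$ and $x=0$ on $[T,1]$, where $0<T<1$. On $[0,T]$ let $x^n$ be the
process $z^1+\int_0^t\dot x_s1_{\{|\dot x_s|\leq n\}}ds$, stopped when its norm reaches $L+1$. On $[T,1]$
let $x^n$ go affinely to $0$. On almost every path there is no stopping for large $n$, and $x^n_T\to0$.
Also $I(x^n)\leq I(x)+(L+1)^\alpha(1-T)^{-\alpha}R$.

\emph{Elementary strategies.} Let $x$ have uniformly bounded speed and be affine on $[T,1]$. On $[0,T]$
the progressive process $\dot x$ is a $dP\times dt$-a.e. limit of uniformly bounded simple predictable
processes. These can be taken finitely valued and equal to $0$ near time $0$. Use them as speeds on
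$[0,T]$, and go affinely to $0$ on $[T,1]$. The resulting speeds are uniformly bounded, so \eqref{dom}
holds.
\end{proof}

Part (a) of the next lemma is the classical passage from behavioural to mixed strategies. Part (b) is a
version of the density of adapted processes among causal couplings, see \cite{bl}.

\begin{lemma}\label{mix}
Let $x$ be elementary and let $\mathcal{P}\subset\cC$ be its finite set of paths. Let $h$ range over the
functions on $\Omega\times\mathcal{P}$ with $h(\cdot,f)\in L^1$ for each $f\in\mathcal{P}$.
\begin{enumerate}
\item[(a)] There is a jointly measurable family of $\mathcal{P}$-valued strategies $x^{(s)}\in\cA$,
$s\in[0,1)$, with $Eh(x)=\int_0^1Eh(x^{(s)})\,ds$ for all $h$.
\item[(b)] If $\cF_t$ is atomless for all $t>0$, there are $\mathcal{P}$-valued $x^n\in\cA$ with
$Eh(x^n)\to Eh(x)$ for all $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order $\mathcal{P}$ lexicographically by the successive speeds. Split $[0,1)$, in this order, into random
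intervals $\Lambda_f$ of lengths $P(x=f|\cF)$, and put $x^{(s)}:=f$ for $s\in\Lambda_f$. The identity in
(a) is immediate. The paths with given first $j$ speeds occupy a single interval. Its endpoints are
conditional probabilities given $\cF$ of events in $\cG_{t_j}$, so they are $\cF_{t_j}$-measurable by
\eqref{imm}. Hence $x^{(s)}$ is adapted. It remains adapted if $s$ is replaced by an
$\cF_{t_1}$-measurable random variable.

For (b), take an $\cF_{t_1}$-measurable uniform variable $U_0$, let $U_n$ be the fractional part of
$nU_0$, and put $x^n:=x^{(U_n)}$. Let $0\leq\xi\in L^1$ and let $\Lambda\subset[0,1)$ be a deterministic
interval. Conditioning on $U_0$ and using the Riemann--Lebesgue lemma for periodic functions gives
$E[\xi1_\Lambda(U_n)]\to E[\xi|\Lambda|]$. The same convergence holds for random intervals, as one sees by
rounding their endpoints inwards and outwards to a fine grid. Apply it to $\Lambda=\Lambda_f$ and
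$\xi=h(\cdot,f)^\pm$, and sum over $f$.
\end{proof}

\begin{lemma}\label{transfer}
Let Assumptions \ref{pref}, \ref{mom} and condition \eqref{star} hold. For $W\in L^p$, $y\in\cA$ and
$\delta\geq0$, the functional $\Psi(x):=V(X(x)-W)+\delta\rho(x,y)$ has the same supremum over generalized
strategies as over $\cA$.
\end{lemma}
\begin{proof}
By Lemma \ref{approx} it suffices to show that $\Psi(x)\leq\sup_\cA\Psi$ for elementary $x$.

In the atomless case take $x^n$ from Lemma \ref{mix}(b). Then $\rho(x^n,y)\to\rho(x,y)$. The variables
$X(x^n)-W$ converge in law to $X(x)-W$ and are bounded in absolute value by $CR+|W|\in L^p$. By Lemma
\ref{V}(a) and dominated convergence, $\Psi(x^n)\to\Psi(x)$.

If $w_+$ is convex and $w_-$ is concave, use Lemma \ref{mix}(a). The law of $X(x)-W$ is the average of
the laws of $X(x^{(s)})-W$, and $\rho(x,y)=\int_0^1\rho(x^{(s)},y)\,ds$. Jensen's inequality gives
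$\Psi(x)\leq\int_0^1\Psi(x^{(s)})\,ds$.
\end{proof}

\end{document}
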